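# Efficiency of linear and polynomial rules for a bounded normal mean under a probability constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear or polynomial estimate of a bounded normal mean can fall outside the parameter space. For a mean in a $p$-dimensional ball with a spherically symmetric unimodal prior, Vidakovic and DasGupta (1992) required the estimate to stay in the ball with probability at least $1-\alpha$. They conjectured that the $\Gamma$-minimax linear rule under this constraint is a multiple of the observation, and left open how much efficiency it can lose. We prove the conjecture. For $0<\alpha\le 1-\Phi(1)\approx 0.1587$, we show that the supremum over all radii of the ratio of its risk to the $\Gamma$-minimax risk is exactly $1+z_\alpha^2/(p+2)$ in every dimension. For $1-\Phi(1)<\alpha<1/2$ this formula fails in high dimensions. For every $0<\alpha<1/2$, constrained polynomial rules of degree $n$ cannot bring the supremum below $1+z_\alpha^2/(p+2n^2)$. For fixed $p$ and $\alpha$, a loss of order $n^{-2}$ is attained uniformly in the radius.

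**Key Words:** linear rule, polynomial rule, Gamma minimax, probability constraint, Gaussian quadratic form, unimodal.

**AMS subject classification:** 62C20

## 1 Introduction

A simple estimator is most useful when its loss of efficiency has a known bound. For a normal mean in an interval, Donoho, Liu and MacGibbon (1990) showed that linear rules lose at most 25% in minimax risk, whatever the length of the interval. Vidakovic and DasGupta (1992) obtained 7.4% when the prior is known to be symmetric and unimodal, and suggested a figure of about 1% for cubic rules. They also observed that their linear rule can leave the parameter space with probability close to one half. We study the cost of keeping this probability small.

The model is theirs:

$$
\left\{\begin{array}{l}
X\mid\theta\sim \mathcal N_p(\theta,I),\\
\theta\sim\pi\in\Gamma,\ \text{the spherically symmetric unimodal priors on }\|\theta\|\le m,\\
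\text{loss }\|\theta-\delta\|^2 .
\end{array}\right.
$$

The members of $\Gamma$ are the mixtures of uniform distributions on centered balls of radius at most $m$, including the point mass at zero. Throughout, $Z=X-\theta$, and $Y$ is uniform on the unit ball and independent of $Z$. With $R(\theta,\delta)$ the risk function and $r(\pi,\delta)$ the Bayes risk, put

$$
\bar r(\delta)=\sup_{\pi\in\Gamma}r(\pi,\delta)=\sup_{0\le t\le1}ER(tmY,\delta),
\qquad r_\Gamma=\inf_\delta\bar r(\delta).
$$

Call a rule *$\alpha$-feasible* if

$$
P_\theta(\|\delta(X)\|>m)\le\alpha\quad\text{for all }\|\theta\|\le m .
$$

Let $r_{n,\alpha}$ be the infimum of $\bar r$ over all $\alpha$-feasible polynomial maps $\mathbf R^p\to\mathbf R^p$ of total degree at most $n$. No equivariance is assumed. Define

$$
\rho_{n,\alpha}(m)=\frac{r_{n,\alpha}}{r_\Gamma},\qquad
\mu_{n,\alpha}=\sup_{m>0}\rho_{n,\alpha}(m),\qquad
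z_\alpha=\Phi^{-1}(1-\alpha).
$$

Projection on the ball makes any rule feasible without raising its risk. Thus $\rho_{n,\alpha}$ also compares the best feasible polynomial rule with the best of all feasible rules.

Vidakovic and DasGupta found the best feasible rule of the form $cX$. They showed that its risk ratio is bounded in $m$, and that it tends to $1+z_\alpha^2/3$ when $p=1$. Two questions remained. In their Section 8 they conjectured that no matrix does better than a multiple of the identity. In their Remark 4.1 they proposed finding uniform upper bounds on the ratio. We know of no later treatment of either question. The other work closest to ours concerns the unconstrained problem: Ghosh (1964) approximated minimax rules by polynomials on a fixed interval, and Levit (1980) and Bickel (1981) found the minimax risk to second order for large $m$.

We prove the conjecture for all $p$, $m$ and $0<\alpha<1$. We then show that

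$$
\mu_{1,\alpha}=1+\frac{z_\alpha^2}{p+2}\qquad\text{for all }p\ge1\text{ and }0<\alpha\le1-\Phi(1).
$$

The endpoint $1-\Phi(1)$ is sharp.

It is natural to hope that a polynomial rule of low degree removes most of this loss. For $0<\alpha<1/2$ we prove that

$$
\frac{z_\alpha^2}{p+2n^2}\le\lim_{m\to\infty}\rho_{n,\alpha}(m)-1\le\frac{5z_\alpha^2}{p+2n^2},
$$

and we find the limit exactly when $p=1$. So the degree must be large compared with $\sqrt p$ before the limiting loss drops by a large factor. For $p=1$ and $\alpha=0.05$, the best feasible cubic rule loses 27% in the limit, and no degree below nine restores the bound of 7.4%. Finally, $\mu_{n,\alpha}-1$ has exact order $n^{-2}$ for fixed $p$ and $\alpha$. We do not determine the exact value of $\mu_{n,\alpha}$ for higher degrees.

Section 2 derives the constrained affine rule, and Section 3 its efficiency. Section 4 gives the lower bound for polynomial rules. Section 5 gives the uniform upper bound, treating small, moderate and large $m$ separately. Two lemmas are proved in the Appendix.

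## 2 Constrained affine Γ-minimax rule

Let $e_1=(1,0,\dots,0)'$, and put

$$
q=p+2,\qquad s=\sqrt{m^2+q},\qquad a=\frac{m^2}{s^2}.
$$

Define $T$ by $P(\|me_1+Z\|>T)=\alpha$. For a matrix, $\|A\|^2$ denotes $\operatorname{tr}A'A$.

**Theorem 2.1** *Let $p\ge1$, $m>0$ and $0<\alpha<1$. Among the $\alpha$-feasible rules $AX+b$, the unique minimizer of $\bar r$ is $cX$, where $c=a\wedge(m/T)$. Its risk is*

$$
r_{1,\alpha}=pa\Big(1+\frac{w_+^2}{q}\Big),\qquad w=m-\frac{s^2}{T}. \tag{1}
$$

The proof uses the following comparison, which is proved in the Appendix.

**Lemma 2.1** *Let $X\sim\mathcal N_p(me_1,I)$, let $a^2\ge\lambda_1\ge\dots\ge\lambda_p\ge0$, and let $\bar\lambda$ be the average of the $\lambda_i$. Then*

$$
P\Big(\sum\lambda_iX_i^2>m^2\Big)\ge P\big(\bar\lambda\|X\|^2>m^2\big).
$$

**Proof of Theorem 2.1:** Since $EY=0$ and $EYY'=I/q$,

$$
\bar r(AX+b)=\frac{m^2}{q}\|A-I\|^2+\|A\|^2+\|b\|^2
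=pa+\frac{s^2}{q}\|A-aI\|^2+\|b\|^2. \tag{2}
$$

The probability $P_\theta(\|X\|>T)$ increases with $\|\theta\|$ (Anderson (1955)). Hence $cX$ is feasible, and (2) shows that its risk is (1). If $c=a$, optimality and uniqueness are immediate. Suppose that $c=m/T<a$, and let $AX+b$ be feasible.

Replacing $(\theta,Z)$ by $(-\theta,-Z)$ shows that $AX-b$ is feasible. The function $b\mapsto P_\theta(\|AX+b\|\le m)$ is log-concave, being a marginal of a log-concave function (Prékopa (1973)). So $AX$ is feasible as well.

Feasibility of $AX$ depends only on the singular values $\sigma_1\ge\dots\ge\sigma_p$ of $A$, and it persists when they are decreased. Apply Lemma 2.1 with $\lambda_i=(\sigma_i\wedge a)^2$. It gives $P_{me_1}(\bar\lambda\|X\|^2>m^2)\le\alpha$, that is, $\bar\lambda\le c^2$. The average of the numbers $\sigma_i\wedge a$ is therefore at most $c$. Since $\operatorname{tr}A\le\sum\sigma_i$,

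$$
\|A-aI\|^2\ge\sum(a-\sigma_i)^2\ge\sum\big(a-(\sigma_i\wedge a)\big)^2\ge p(a-c)^2 .
$$

By (2), $\bar r(AX+b)\ge\bar r(cX)$. Equality requires $b=0$, all $\sigma_i=c$, and $\operatorname{tr}A=pc$. These force $A=cI$. □

## 3 Γ-minimax risk and the efficiency of affine rules

We need a lower bound on $r_\Gamma$ that is accurate in $m$ and $p$ at once. Like Chentsov's (1967) bound for the cube, ours uses the uniform prior. The method is the weighted information inequality of Borovkov and Sakhanienko (1980), with a matrix weight as in Gill and Levit (1995). We choose a weight that vanishes at the boundary in the radial direction only.

**Theorem 3.1** *Let $j>0$ solve $j(j+q)=m^2$. Then*

$$
r_\Gamma>\frac{pj}{j+1},\qquad\text{or equivalently}\qquad \frac{pa}{r_\Gamma}<1+\frac{j}{s^2}. \tag{3}
$$

**Proof:** Let $\theta$ be uniform on the ball, and put $h=j+q$. Define

$$
\tau(\theta)=I-\frac{\|\theta\|^j\theta\theta'}{m^{j+2}},\qquad
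g(\theta)=-\operatorname{div}\tau(\theta)=(h-1)\frac{\|\theta\|^j\theta}{m^{j+2}},
$$

and $V=g(\theta)-\tau(\theta)Z$. If $\phi$ is the standard normal density, then

$$
V\phi(x-\theta)=-\operatorname{div}_\theta\{\tau(\theta)\phi(x-\theta)\}.
$$

Since $\tau(\theta)\theta=0$ on the boundary, the divergence theorem gives $E(V\mid X)=0$. By the Cauchy–Schwarz inequality, the Bayes risk is at least $(E\theta'V)^2/E\|V\|^2$.

From $E\|Y\|^k=p/(p+k)$ we obtain

$$
E\theta'V=\frac{p(h-1)}{h},\qquad
\frac{E\|V\|^2}{p}=\frac{(h-1)^2}{m^2(h+j)}+1-\frac2h+\frac1{h+j+2}.
$$

As $m^2=jh$, this yields

$$
\frac p{r_\Gamma}\le1+\frac{h}{j(h+j)}+\frac1{h+j+2}\Big(1+\frac{p-1}{(h-1)^2}\Big).
$$

The numbers $p-1$ and $h+j+1$ have average $h-1$, so their product is at most $(h-1)^2$. The last term is therefore at most $1/(h+j+1)$, which is less than $1/(h+j)$. Hence $p/r_\Gamma<1+1/j$. □

**Theorem 3.2** *Let $p\ge1$ and $0<\alpha\le1-\Phi(1)$. Then $\rho_{1,\alpha}(m)<1+z_\alpha^2/(p+2)$ for every $m>0$, and*

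$$
\mu_{1,\alpha}=1+\frac{z_\alpha^2}{p+2}. \tag{4}
$$

**Proof:** We use two facts about a function $f(Z)$ with median $M$. If $f$ is 1-Lipschitz, then $P(f(Z)>M+z)\le1-\Phi(z)$ for $z\ge0$ (Borell (1975)). If $f$ is convex, then $M\le Ef(Z)$ (Kwapień (1994)). For $f(Z)=\|me_1+Z\|$ they give

$$
T\le\sqrt{m^2+p}+z_\alpha\le s+z_\alpha .
$$

Put $w(z)=m-s^2/(s+z)$. Since $z_\alpha\ge1$, the asserted inequality will follow from (1) and (3) once we prove

$$
\Big(1+\frac j{s^2}\Big)\frac{q+w(z)_+^2}{q+z^2}\le1\qquad\text{for }z\ge1. \tag{5}
$$

We first reduce to $z=1$. Let $d=s+z-m$. Then $w(z)\le z\le d$ and $w(z)=(md-q)/(m+d)$, so

$$
w'(z)=\frac{s^2}{(m+d)^2}=\frac{q+w(z)^2}{q+d^2}.
$$

The logarithmic derivative of the left side of (5) is thus

$$
\frac{2w(z)_+}{q+d^2}-\frac{2z}{q+z^2}\le0 .
$$

At $z=1$, writing $w=w(1)$, inequality (5) reads

$$
j(q+w_+^2)\le s^2(1-w_+^2). \tag{6}
$$

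If $w\le0$, this holds because $jq\le m^2$. Suppose that $w>0$. We have

$$
1-w=s-m+\frac1{s+1}\ge\frac{q+1}{2s}.
$$

It follows that $s>(q+1)/2$ and

$$
s^2(1-w^2)\ge(q+1)\Big(s-\frac{q+1}4\Big).
$$

Also,

$$
\Big(j+\frac q2\Big)^2=s^2-q+\frac{q^2}4\le s^2+s\,\frac{q-1}2\le\Big(s+\frac{q-1}4\Big)^2,
$$

so $j\le s-(q+1)/4$. Together with $q+w^2\le q+1$, this proves (6).

As $m\to\infty$, $T-m\to z_\alpha$, and (1) tends to $p(1+z_\alpha^2/q)$. By (3) and $r_\Gamma\le p$, we have $r_\Gamma\to p$. This proves (4). □

Table 1 gives the constants for the dimensions and levels in Tables 6 and 15 of Vidakovic and DasGupta (1992).

Table 1: Values of $\mu_{1,\alpha}$

| $p$ | $\alpha=0.1$ | $\alpha=0.05$ | $\alpha=0.01$ |
|---|---|---|---|
| 1 | 1.5475 | 1.9018 | 2.8040 |
| 3 | 1.3285 | 1.5411 | 2.0824 |
| 5 | 1.2346 | 1.3865 | 1.7731 |

The restriction on $\alpha$ cannot be relaxed.

**Theorem 3.3** *If $1-\Phi(1)<\alpha<1/2$, then $p(\mu_{1,\alpha}-1)\to1$ as $p\to\infty$. In particular, (4) fails for all large $p$.*

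**Proof:** Raising $\alpha$ enlarges the feasible class, so $\mu_{1,\alpha}\le1+1/q$. For the lower bound, take $m=p^{3/5}$ and fix $\epsilon>0$. Choose a smooth, compactly supported $g$ on the line with

$$
E\{g(Z_1)^2-2g'(Z_1)\}=E(g(Z_1)-Z_1)^2-1\le-1+\epsilon .
$$

Let $\delta(x)=ax-g(\|x\|-s)x/\|x\|$. By Stein's identity,

$$
R(\theta,\delta)=R(\theta,aX)+E_\theta\Big\{g^2-2g'+2g\Big(\frac{q\|X\|}{s^2}-\frac{p-1}{\|X\|}\Big)\Big\},
$$

where $g$ and $g'$ are evaluated at $\|X\|-s$. On the support of $g$, the expression in parentheses is $O(1/s+p/s^2)=o(1)$. Moreover,

$$
R(\theta,aX)=pa+\frac{2qm^2}{s^4}-\frac{q^2}{s^4}(m^2-\|\theta\|^2),
$$

and the middle term tends to zero.

If $m-\|\theta\|\ge p^{-1/10}$, the subtracted term tends to infinity uniformly. If $m-\|\theta\|\le p^{-1/10}$, then $\|X\|-s$ converges in law to $\mathcal N(0,1)$, uniformly in $\theta$. Hence $r_\Gamma\le pa-1+\epsilon+o(1)$. Since $r_{1,\alpha}\ge pa$ and $pa\le p$, we get $\liminf p(\mu_{1,\alpha}-1)\ge1-\epsilon$. □

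## 4 Constrained polynomial Γ-minimax rules

For large $m$, the problem reduces to an extremal problem in one variable. Define

$$
\kappa_{n,p}=\inf_B\ \max_{0\le t\le1}\int_0^1u^{p-1}B(tu)^2\,du,
$$

where $B$ runs over the odd polynomials of degree at most $n$ with $B(1)=1$.

**Theorem 4.1** *For $n,p\ge1$ and $0<\alpha<1/2$,*

$$
\lim_{m\to\infty}\rho_{n,\alpha}(m)=1+z_\alpha^2\kappa_{n,p}.
$$

**Proof:** Since $r_\Gamma\to p$, it suffices to find the limit of $r_{n,\alpha}$.

Let $m\to\infty$ along a sequence, and let $\delta_m(x)=x-b_m(x/m)$ be feasible polynomial rules with $\bar r(\delta_m)$ bounded. Under the uniform prior, $\delta_m(X)-\theta=Z-b_m(Y+Z/m)$. So $E\|b_m(Y+Z/m)\|^2$ is bounded.

On the finite-dimensional space of polynomial maps of degree at most $n$, the quadratic forms $E\|b(Y+Z/m)\|^2$ converge to the positive definite form $E\|b(Y)\|^2$. Along a subsequence, therefore, the coefficients of $b_m$ converge to those of some $b$. It follows that

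$$
R(mu,\delta_m)\to p+\|b(u)\|^2\qquad\text{uniformly in }\|u\|\le1. \tag{7}
$$

For a unit vector $u$, feasibility at $\theta=mu$ gives

$$
\alpha\ge P\{u'Z-u'b_m(u+Z/m)>0\}\to1-\Phi(u'b(u)).
$$

Thus $u'b(u)\ge z_\alpha$ on the unit sphere.

Average $O'b(Ox)$ over the orthogonal matrices $O$. The result is an equivariant polynomial map. It therefore has the form $zB(\|x\|)x/\|x\|$, with $B$ odd of degree at most $n$, $B(1)=1$ and $z\ge z_\alpha$. By Jensen's inequality,

$$
E\|b(tY)\|^2\ge pz_\alpha^2\int_0^1u^{p-1}B(tu)^2\,du\qquad(0\le t\le1).
$$

With (7), this gives $\liminf r_{n,\alpha}\ge p(1+z_\alpha^2\kappa_{n,p})$.

Conversely, fix any such $B$ and any $z>z_\alpha$. Put $\delta_m(x)=x-zB(\|x\|/m)x/\|x\|$, and consider parameters with $\theta_m/m\to u$. If $\|u\|<1$, the probability of leaving the ball tends to zero. If $\|u\|=1$, then $\|\delta_m(X)\|-\|\theta_m\|$ converges in law to $\mathcal N(-z,1)$. The upper limit of that probability is then at most $1-\Phi(z)<\alpha$.

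By compactness, $\delta_m$ is feasible for all large $m$. Apply (7), let $z\downarrow z_\alpha$, and take the infimum over $B$. □

To evaluate the constant we need a property of the Legendre polynomial $P_N$, proved in the Appendix.

**Lemma 4.1** *For even $N\ge2$, the function $t^{-1}\int_0^tP_N'(u)^2du$ attains its maximum over $(0,1]$ at $t=1$. The maximum equals $P_N'(1)=N(N+1)/2$.*

**Theorem 4.2** *For all $n,p\ge1$,*

$$
\frac1{p+2n^2}\le\kappa_{n,p}\le\frac5{p+2n^2}.
$$

*Furthermore, $\kappa_{n,1}=2/\{N(N+1)\}$, where $N=2\lceil n/2\rceil$.*

**Proof:** Given $B$, let $M(t)=\int_0^1u^{p-1}B(tu)^2du$, and let $\kappa$ be its maximum on $[0,1]$. Then $M$ is an even polynomial of degree at most $2n$, and

$$
pM(t)+tM'(t)=B(t)^2 .
$$

Markov's inequality states that $\max|f'|\le k^2\max|f|$ on $[-1,1]$ for a polynomial $f$ of degree at most $k$. Applied to $M-\kappa/2$, it gives $M'(1)\le2n^2\kappa$. Hence $1=B(1)^2\le(p+2n^2)\kappa$, which is the lower bound.

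Now let $p=1$. The polynomial $B'$ is even and has degree less than $N$, so

$$
\int_0^1BP_N'=B(1)-\int_0^1B'P_N=1 .
$$

By the Cauchy–Schwarz inequality and Lemma 4.1, $\int_0^1B^2\ge2/\{N(N+1)\}$. The same lemma shows that $B=P_N'/P_N'(1)$ has $\max M=2/\{N(N+1)\}$. This determines $\kappa_{n,1}$.

For general $p$, we have $\kappa_{n,p}\le\kappa_{n,1}\le2/n^2$. The choice $B(t)=t$ gives $\kappa_{n,p}\le1/(p+2)$. Therefore $(p+2n^2)\kappa_{n,p}\le5$. □

**Remark 4.1** *The gain from a higher degree depends on unimodality. If $\Gamma$ is replaced by the class of all priors on the ball, the limit in Theorem 4.1 is $1+z_\alpha^2/p$ for every $n\ge1$. Indeed, (7) at a boundary point gives a limiting risk of at least $p+z_\alpha^2$. The rule $(m/T)X$ attains this value, and the minimax risk tends to $p$.*

## 5 A uniform bound for polynomial rules

The order in $n$ found in Section 4 can be attained for all radii at once.

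**Theorem 5.1** *For $p\ge1$ and $0<\alpha<1/2$, there is a constant $C=C(p,\alpha)$ such that, for all $n\ge1$,*

$$
1+\frac{z_\alpha^2}{p+2n^2}\le\mu_{n,\alpha}\le1+\frac C{n^2}.
$$

The lower bound follows from Theorems 4.1 and 4.2. By Theorem 3.2 and monotonicity in $\alpha$, we have $\mu_{n,\alpha}\le\mu_{1,\alpha}<\infty$. In proving the upper bound we may therefore assume that $n$ is large. Constants below may depend on $p$ and $\alpha$, but not on $m$ or $n$.

### 5.1 Small m

Let $m\le n^{3/4}$. We approximate a smooth rule that is nearly $\Gamma$-minimax.

Let $\pi_0$ be uniform on the ball. Let $\pi^*$ maximize the Bayes risk over the weakly compact convex class $(1-n^{-2})\Gamma+n^{-2}\pi_0\subset\Gamma$, and let $\delta_0$ be its Bayes rule. Perturbing $\pi^*$ toward any $\pi$ in this class shows that $r(\pi,\delta_0)\le r(\pi^*,\delta_0)\le r_\Gamma$. Hence

$$
\bar r(\delta_0)\le\frac{r_\Gamma}{1-n^{-2}},\qquad \|\delta_0\|\le m. \tag{8}
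$$

The derivatives of $\delta_0$ of order $l\ge1$ are posterior cumulants of order $l+1$. If $m\le1$, they are bounded by $C_lm$. If $m\ge1$ and $\|x\|\le m+\log n+1$, the parameter space contains a unit ball all of whose points lie within $\log n+3$ of $x$. Therefore

$$
E\big(e^{\|x-\theta\|^2/2}\mid X=x\big)
=\Big(\int e^{-\|x-\theta\|^2/2}\,d\pi^*(\theta)\Big)^{-1}
\le n^2m^pe^{(\log n+3)^2/2}.
$$

So the posterior moment of $\|x-\theta\|$ of order $l$ is at most $C_l\log^ln$.

Let $\delta_1$ be $\delta_0$ multiplied by a smooth radial cutoff that falls from 1 to 0 between the radii $m+\log n$ and $m+\log n+1$. In both cases, its derivatives of order $l$ are bounded by $C_lm\log^{l+1}n$.

Jackson's theorem states that a $C^l$ function on $[-L,L]^p$ can be approximated by a polynomial of total degree at most $n$, for $n$ large, within $C_l(L/n)^l$ times the maximum of its derivatives of order $l$ (see Timan (1963)). Take $L=2n^{3/4}$ and $l=17$. We obtain a polynomial map within $mn^{-4}$ of $\delta_1$ on the cube. Divide it by $1+n^{-4}$, and call the result $\delta$. On the cube,

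$$
\|\delta\|\le m,\qquad\|\delta-\delta_1\|\le2mn^{-4}.
$$

In particular, $\delta$ is $\alpha$-feasible for large $n$.

If $\|X\|>L$, then $\|Z\|\ge\|X\|/2>n^{3/4}$. Chebyshev's bound on the growth of a polynomial, applied on lines through the origin, then gives

$$
\|\delta(X)\|^2\le m^2(2\|X\|/L)^{2n}\le m^2e^{\|Z\|^2/8}.
$$

Consequently $E_\theta\|\delta-\delta_0\|^2\le Cm^2n^{-8}$ for all $\|\theta\|\le m$. By (3), $m^2\le Cn^{3/2}r_\Gamma$. The triangle inequality and (8) now give $\bar r(\delta)\le(1+Cn^{-2})r_\Gamma$.

### 5.2 Moderate m

Let $n^{3/4}\le m\le n^2/C_0$, where $C_0$ is a large constant to be chosen. Let $\gamma=\gamma_1<\gamma_2<\cdots$ be the positive zeros of the Bessel function $J_{p/2-1}$. Bickel's (1981) prior belongs to $\Gamma$ and has Fisher information $4\gamma^2/m^2$. As in Corollary 7.1 of Vidakovic and DasGupta (1992), it follows that

$$
r_\Gamma\ge p-4\gamma^2/m^2. \tag{9}
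$$

It suffices to come within $C/n^2$ of this bound.

For an odd polynomial $f$, write $\delta_f(x)=x-f(\|x\|)x/\|x\|$. Define $\zeta$ by $P(\|Z\|>\zeta)=\alpha$. Then $\delta_f$ is $\alpha$-feasible if

$$
t-m\le f(t)\le m\qquad\text{for }0\le t\le m+\zeta. \tag{10}
$$

We take $f=\psi+b$. The term $\psi$ supplies the gain in (9), and $b$ enforces (10).

*The term $\psi$.* Following Bickel, let $u(t)=t^{1-p/2}J_{p/2-1}(\gamma t)$ and $\Psi=-2u'/u$. On $(0,1)$,

$$
2\Psi'+2(p-1)\Psi/t-\Psi^2=4\gamma^2. \tag{11}
$$

By the product formula for Bessel functions, $\Psi(t)=\sum_{l\ge0}c_lt^{2l+1}$ with $c_l=4\sum_i(\gamma/\gamma_i)^{2l+2}$. These coefficients are positive and bounded.

Let $\Psi_d$ be the Taylor polynomial of order $d=\lfloor n^{3/4}\rfloor$. Put $m_1=m(1+n^{-1/2})$ and $\psi(t)=\Psi_d(t/m_1)/m_1$. Since $d\le m$,

$$
0\le\psi(m+y)\le Cn^{-1/4}e^{y_+}\qquad(y\ge-m). \tag{12}
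$$

Replacing $\Psi$ by $\Psi_d$ in (11) leaves a remainder whose terms have degrees between $d$ and $2d$ and coefficients $O(d)$. Its expected absolute value at $\|X\|/m_1$ is at most $Cd^2(1+n^{-1/2})^{-d}Ee^{2\|Z\|}$. By Stein's identity, for all $\|\theta\|\le m$,

$$
R(\theta,\delta_\psi)\le p-\frac{4\gamma^2}{m_1^2}+\frac C{n^2}\le p-\frac{4\gamma^2}{m^2}+\frac{C'}{n^2}. \tag{13}
$$

*The term $b$.* Let $U$ be the Chebyshev polynomial of the second kind of degree $\nu-1$. For $0<L\le m$ and $\beta>0$, put

$$
b(t)=\beta\,\frac tm\Big(\frac{U(t/L)}{U(m/L)}\Big)^4. \tag{14}
$$

This is an odd polynomial of degree $4\nu-3$, nonnegative for $t\ge0$. All its zeros lie in $(-L,L)$, so it is increasing and log-concave on $[L,\infty)$. We have $U(1)=\nu$ and $|U(u)|\le\min\{\nu,(1-u^2)^{-1/2}\}$ on $[0,1]$. Hence

$$
b(t)\le b(L)\min\Big\{1,\Big(\frac{L}{\nu^2(L-t)}\Big)^2\Big\}\qquad(0\le t\le L). \tag{15}
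$$

Choose

$$
\beta=\tfrac25,\qquad\nu=\lfloor\min(n,m^{2/3})/4\rfloor,\qquad L^2=m^2-16\nu^2,\qquad S=m-L .
$$

Then $8\nu^2/m\le S\le16\nu^2/m\le m^{1/3}$, and $S$ has the order of $\min(n^2/m,m^{1/3})$. Thus $S$ is as large as we please when $C_0$ and $n$ are large. The $o(\cdot)$ terms below refer to $\min(S,n)\to\infty$.

For $t=L\cosh\xi$ we have $U(t/L)=\sinh(\nu\xi)/\sinh\xi$, so

$$
\frac{b'(t)}{b(t)}=\frac1t+\frac{4(\nu\coth\nu\xi-\coth\xi)}{\sqrt{t^2-L^2}}.
$$

When $|t-m|\le S^{1/3}$, we have $t^2-L^2=16\nu^2(1+O(S^{-2/3}))$, and $\nu\tanh\xi$ has the order of $S$. Therefore $b'/b=1+O(S^{-2/3})$ there, and

$$
b(m+y)=\beta e^y(1+o(1))\qquad\text{uniformly for }|y|\le S^{1/3}. \tag{16}
$$

Log-concavity and (15) also give

$$
b(m+y)\le
\begin{cases}
\beta e^{2y},&y\ge0,\\
\beta e^{y/2}+Ce^{-S/4}(1+|y|)^{-2},&-m\le y\le0 .
\end{cases} \tag{17}
$$

Since $\beta e>1$ and $e^y\ge ey$, relations (12), (16) and (17) show that $\psi+b$ satisfies (10).

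*The risk.* With $b$ and $\psi$ evaluated at $\|X\|$, put

$$
D(\theta)=R(\theta,\delta_{\psi+b})-R(\theta,\delta_\psi)
=E_\theta\{b^2+2\psi b-2b\,Z'X/\|X\|\}.
$$

By symmetry we may take $\theta=(m-v)e_1$ with $0\le v\le m$. The integrand is always at most $Ce^{4\|Z\|}$ in absolute value.

Suppose first that $v\le S^{1/4}$. The event $\|Z\|>S^{1/4}$ contributes $o(e^{-v})$. On its complement,

$$
\|X\|-m=Z_1-v+o(1),\qquad Z'X/\|X\|=Z_1+o(1).
$$

By (12) and (16),

$$
D(\theta)=\beta^2e^{2-2v}-2\beta e^{1/2-v}+o(e^{-v}).
$$

This is negative for large $S$ and $n$, because $\beta e^{3/2}<2$.

Suppose next that $v>S^{1/4}$. Split the expectation at $\|Z\|=v/2$, and use (17). This gives

$$
D(\theta)\le Ce^{-v/4}+Ce^{-S/4}(1+v)^{-2}\le C'S^{-5}(1+v)^{-2}.
$$

It remains to average over the prior. For any $\pi\in\Gamma$ and $\ell>0$,

$$
E^\pi\Big(1+\frac{m-\|\theta\|}{\ell}\Big)^{-2}\le\frac{p\ell}m. \tag{18}
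$$

Indeed, the uniform prior on the whole ball maximizes the left side, and under it $\|\theta\|$ has density at most $p/m$. Hence

$$
E^\pi D(\theta)\le CS^{-5}/m\le C'\max(n^{-2},m^{-8/3})=C'n^{-2}.
$$

Fix $C_0$ large enough for the estimates above. Together with (9) and (13), this settles the moderate range.

### 5.3 Large m

Let $m\ge n^2/C_0$, and put $\ell=m/n^2$. Take $\psi=0$, and use (14) with $\nu=\lfloor n/4\rfloor$, $L=m$ and $\beta=\zeta$.

Since $U'(1)/U(1)=(\nu^2-1)/3$, we have $b'(m)/b(m)\le C$. By log-concavity and (15),

$$
\zeta\le b(m+y)\le\zeta e^{Cy}\quad(y\ge0),\qquad
b(m+y)\le C(1+|y|/\ell)^{-2}\quad(-m\le y\le0).
$$

So (10) holds. Again split the expectation at $\|Z\|=v/2$, where $v=m-\|\theta\|$. As $\ell\ge1/C_0$, we obtain

$$
R(\theta,\delta_b)-p\le C(1+v/\ell)^{-2}.
$$

By (18), $\bar r(\delta_b)\le p+C/n^2$. Comparison with (9) completes the proof of Theorem 5.1. □

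## 6 Appendix

### 6.1 Proof of Lemma 2.1

Differentiating a tail probability through its Laplace transform is a known device for central quadratic forms; see Bock, Diaconis, Huffer and Perlman (1987) and Székely and Bakirov (2003). Here we also need a noncentral density to be decreasing at the point $m^2$.

We may assume that $\bar\lambda>0$. For $0\le u<1$, put

$$
l_i=\bar\lambda+u(\lambda_i-\bar\lambda),\qquad Q_u=\sum l_iX_i^2 .
$$

Then $a^2\ge l_1\ge\dots\ge l_p>0$. Let $W$ and $W'$ be $\chi^2_2$ variables, independent of each other and of $X$. Write $f_i$ for the density of $Q_u+l_iW$, and $f_{ik}$ for that of $Q_u+l_iW+l_kW'$.

The Laplace transform of $Q_u$ is

$$
\mathcal L(\omega)=\exp\Big(-\frac{\omega l_1m^2}{1+2\omega l_1}\Big)\prod_i(1+2\omega l_i)^{-1/2},
$$

and that of its tail function is $(1-\mathcal L(\omega))/\omega$. Differentiating in $u$ gives

$$
\frac d{du}P(Q_u>t)=\sum_i(\lambda_i-\bar\lambda)f_i(t)+m^2(\lambda_1-\bar\lambda)f_{11}(t). \tag{19}
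$$

To justify (19), integrate it in $u$. Both sides are then bounded continuous functions of $t>0$ with the same Laplace transform.

The last term of (19) is nonnegative. Since $l_kW'$ is exponential, $f_i=f_{ik}+2l_kf_{ik}'$, and likewise $f_k=f_{ik}+2l_if_{ik}'$. The sum in (19) therefore equals

$$
\frac1p\sum_{i<k}(\lambda_i-\lambda_k)\{f_i(t)-f_k(t)\}
=-\frac{2u}p\sum_{i<k}(\lambda_i-\lambda_k)^2f_{ik}'(t).
$$

It remains to show that $f_{ik}'(m^2)\le0$. Now $f_{ik}$ is the density of a positive definite form in a $\mathcal N_{p+4}(me_1,I)$ vector, and the largest coefficient of this form is $l_1$. Polar coordinates give

$$
f_{ik}(t)=\int t^{q/2}\exp\big(-\tfrac12\|\sqrt t\,y-me_1\|^2\big)\,d\sigma(y),
$$

where $\sigma$ is a finite measure, not depending on $t$, on the ellipsoid where the form equals 1.

With $x=\sqrt t\,y$, the logarithmic derivative of the integrand is $(q-\|x\|^2+mx_1)/(2t)$. At $t=m^2$,

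$$
\|x\|\ge m/\sqrt{l_1}\ge m/a=m+q/m .
$$

Hence $\|x\|^2-mx_1\ge\|x\|(\|x\|-m)\ge q$, and $f_{ik}'(m^2)\le0$.

So $P(Q_u>m^2)$ is nondecreasing in $u$. Letting $u\uparrow1$ proves the lemma. □

### 6.2 Proof of Lemma 4.1

Write $P=P_N$ and $\Lambda=N(N+1)$. Put

$$
G(t)=\frac1t\int_0^tP'(u)^2du,\qquad H(t)=(1-t^2)P'(t)^2+\Lambda P(t)^2 .
$$

Legendre's equation $((1-t^2)P')'=-\Lambda P$ gives

$$
H'=2tP'^2,\qquad\{tH+(1-t^2)PP'\}'=2P'^2 .
$$

Since $P'(0)=0$, it also gives $(1-t^2)P'(t)=-\Lambda\int_0^tP$. Therefore

$$
2G(t)=H(t)-\Lambda P(t)\,\frac1t\int_0^tP(u)\,du .
$$

In particular $G(1)=\Lambda/2=P'(1)$.

Let $t_0\ge0$ be the largest zero of $P'$. Szegő (1950) proved that $|P_N|$, evaluated at the largest zero of $P_N'$, decreases with $N\ge2$. So $|P(t_0)|\le|P_2(0)|=1/2$. As $H$ increases, we have $H\le\Lambda/4$ and $|P|\le1/2$ on $[0,t_0]$. Hence $G\le\Lambda/4$ there, with $G(0)=0$.

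On $[t_0,1]$ we have $(t^2G')'=t(P'^2)'\ge0$. Thus $G'$ can change sign only from negative to positive, and the maximum of $G$ on this interval is at an endpoint. It follows that $G\le G(1)$ throughout. □

## References

[1] ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] BICKEL, P. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

[3] BOCK, M. E., DIACONIS, P., HUFFER, F. W. and PERLMAN, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* **15** 387–395.

[4] BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.

[5] BOROVKOV, A. and SAKHANIENKO, A. (1980). On estimates of the expected quadratic risk. *Probab. Math. Statist.* **1** 185–195.

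[6] CHENTSOV, N. (1967). On estimating an unknown mean of multivariate normal distribution. *Theory Probab. Appl.* **12** 560–574.

[7] DONOHO, D., LIU, R. and MACGIBBON, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* **18** 1416–1437.

[8] GHOSH, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* **35** 1031–1047.

[9] GILL, R. D. and LEVIT, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[10] KWAPIEŃ, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces 9*, Birkhäuser, 271–272.

[11] LEVIT, B. (1980). On asymptotic minimax estimates of second order. *Theory Probab. Appl.* **25** 552–568.

[12] PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

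[13] SZEGŐ, G. (1950). On the relative extrema of Legendre polynomials. *Boll. Un. Mat. Ital. (3)* **5** 120–121.

[14] SZÉKELY, G. J. and BAKIROV, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126** 184–202.

[15] TIMAN, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon Press, Oxford.

[16] VIDAKOVIC, B. and DASGUPTA, A. (1992). Efficiency of linear rules for estimating a bounded normal mean. *Technical Report* **92-23**, Department of Statistics, Purdue University.
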